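# The exact order of linearized M-stationarity for mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized M-stationarity condition for a mathematical program with equilibrium constraints (MPEC) starts from the tangent cone to the graph of the normal cone mapping, takes $r$ further tangent cones, and places the multiplier in the polar of the result. Gfrerer and Ye proved that $r=2$ suffices under constraint qualifications of metric subregularity type and 2-nondegeneracy. We show that $r=1$ does not suffice under these hypotheses. When only the constraint qualifications are kept, we show that the worst case with $m\ge3$ lower level variables is exactly $r=m-2$. It is attained by a problem with a linear objective and no upper level constraints, whose lower level is the projection onto a convex set.

## 1 Introduction

This paper concerns multiplier rules for the problem

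$$
\text{(MPEC)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad 0\in\phi(x,y)+\widehat N_\Gamma(y),\quad G(x,y)\le0,
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\Gamma:=\{y\mid g(y)\le 0\}$. The mappings $F,\phi,G$ are $C^1$ with values in $\mathbb R,\mathbb R^m,\mathbb R^p$, and $g:\mathbb R^m\to\mathbb R^q$ is $C^2$. The constraints can be written as

$$
P(x,y):=\big(y,-\phi(x,y),G(x,y)\big)\in D:=\operatorname{gph}\widehat N_\Gamma\times\mathbb R^p_- .
$$

If the lower level multiplier is not unique, the usual constraint qualifications for the complementarity reformulation may fail [1, 3], and the limiting normal cone to $D$ is hard to compute. Gfrerer [2] therefore linearized the problem repeatedly. He proved that a multiplier can be found in the polar of a cone obtained from the tangent cone to $D$ by finitely many further tangent cone operations. We call the least number of such operations the *order* of the solution.

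The order is at most one under a condition implied by the constant rank constraint qualification [2, Theorem 5]. Gfrerer and Ye [4] showed that it is at most two under 2-nondegeneracy, and their optimality conditions are derived from this fact. They left open how long the process can last otherwise [4, Remark 1(ii)]. Gfrerer [2, Section 4] gives a general dimension bound, reports that few steps sufficed in his examples, and calls for further study.

We obtain the following answers under the constraint qualifications of [4], restated in Assumption 1 below.

- The order of a local minimizer is at most $\max\{1,\min\{m-2,\,2q-2\}\}$ (Theorem 3).
- For every $m\ge3$ the order $m-2$ occurs, even with a strongly convex lower level problem, Slater's condition and a metrically regular constraint system (Theorem 4).
- Order two occurs under 2-nondegeneracy (Theorem 5).

So the bound of Gfrerer and Ye is optimal under their hypotheses, and without 2-nondegeneracy no bound independent of the dimension exists. Both lower bounds allow arbitrary directions of linearization, not only feasible or critical ones.

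Iterated tangent cones of convex sets, and the associated tangential depth, were studied by Roshchina and Tunçel [6]. Our cones are nonconvex, and a long chain of distinct tangent cones is not enough for us: every multiplier of lower order has to be excluded. The chain of quadratic inequalities in Section 5 is modelled on the examples of large singularity degree in semidefinite programming; see Sturm [7].

Section 2 fixes the definitions and quotes the known results. Section 3 computes the iterated tangent cones, and Section 4 derives the upper bound. Sections 5 and 6 contain the two constructions.

We write $T_C$, $\widehat N_C$ and $N_C$ for the tangent, regular normal and limiting normal cones of $C$, as in [5], and $C^\circ$ for the polar. We put $C^+:=\operatorname{span}(C-C)$, and $\mathcal L(C)$ is the largest subspace $L$ with $C+L\subseteq C$. A set is *polyhedral* if it is a finite union of convex polyhedra. Linear forms are identified with vectors.

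## 2 Preliminaries on linearized M-stationarity

**Definition 1.** For a closed cone $C$ let

$$
\mathcal N^0(C):=C^\circ,\qquad \mathcal N^r(C):=\bigcup_{\omega\in C}\mathcal N^{r-1}\big(T_C(\omega)\big)\quad(r\ge1).
$$

Thus $\mathcal N^1(C)=\bigcup_{\omega\in C}\widehat N_C(\omega)$. We have $T_C(\omega)=C$ for $\omega\in\mathcal L(C)$, in particular for $\omega=0$, so these sets increase with $r$. For $\omega\in C$,

$$
\mathcal N^r\big(T_C(\omega)\big)\subseteq N_C(\omega)\subseteq N_C(0)\cap\{\omega\}^\perp . \tag{1}
$$

The first inclusion is [2, Lemma 6]. The second holds because $C$ is a cone. If $C$ is polyhedral, then $N_C(0)=\mathcal N^1(C)$ by [4, Lemma 1], and hence

$$
\mathcal N^r(C)=\mathcal N^1(C)\qquad(r\ge1). \tag{2}
$$

Let $\bar z=(\bar x,\bar y)$ belong to the feasible set $\Omega$ of (MPEC). Put $\bar y^*:=-\phi(\bar z)$ and $\bar T:=T_{\operatorname{gph}\widehat N_\Gamma}(\bar y,\bar y^*)$.

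**Definition 2.** The *order* $\operatorname{ord}(\bar z)$ is the least $r$ for which there are $(w^*,w)\in\mathcal N^r(\bar T)$ and $\sigma\in N_{\mathbb R^p_-}(G(\bar z))$ with

$$
\begin{aligned}
\nabla_xF(\bar z)-\nabla_x\phi(\bar z)^Tw+\nabla_xG(\bar z)^T\sigma&=0,\\
\nabla_yF(\bar z)+w^*-\nabla_y\phi(\bar z)^Tw+\nabla_yG(\bar z)^T\sigma&=0 .
\end{aligned}\tag{3}
$$

The tangent cone to a product with a convex polyhedral factor is the product of the tangent cones. So the condition says that $0\in\nabla F(\bar z)+\nabla P(\bar z)^T\mathcal N^r\big(T_D(P(\bar z))\big)$. Order zero is S-stationarity, and every finite order implies M-stationarity.

**Assumption 1.**

(i) The mapping $y\rightrightarrows g(y)-\mathbb R^q_-$ is metrically subregular at $(\bar y,0)$.

(ii) $\widehat N_\Omega(\bar z)=\{u\mid\nabla P(\bar z)u\in T_D(P(\bar z))\}^\circ$, and $u\rightrightarrows\nabla P(\bar z)u-T_D(P(\bar z))$ is metrically subregular at $(0,0)$.

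Part (i) holds for convex $g_i$ under Slater's condition. Part (ii) holds if $P(\cdot)-D$ is metrically regular around $(\bar z,0)$; see [4, Remark 1(i)]. Define

$$
\bar K:=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp,\qquad
\bar\Lambda:=\{\lambda\in N_{\mathbb R^q_-}(g(\bar y))\mid\nabla g(\bar y)^T\lambda=\bar y^*\},
$$

$$
\bar\Lambda(v):=\operatorname*{arg\,max}_{\lambda\in\bar\Lambda}\ v^T\nabla^2(\lambda^Tg)(\bar y)v .
$$

Under (i), $T_\Gamma(\bar y)$ is given by the linearized constraints, and $\bar\Lambda(v)\neq\emptyset$ for $v\in\bar K$ [4, Section 4]. Following [4], $g$ is *2-nondegenerate* in the direction $v\in\bar K$ if

$$
\nabla^2(\mu^Tg)(\bar y)v\in N_{\bar K}(v)^+,\quad \mu\in\bar\Lambda(v)^+\quad\Longrightarrow\quad\mu=0 .
$$

**Theorem 1** ([2, Theorem 3], [4, Lemma 4]). *Let $\bar z$ be a local minimizer satisfying Assumption 1. Then $\operatorname{ord}(\bar z)$ is finite. If $g$ is 2-nondegenerate in every nonzero direction of $\bar K$, then $\operatorname{ord}(\bar z)\le2$.*

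**Theorem 2** ([3, Theorem 4], [4, Theorem 3]). *Under Assumption 1(i),*

$$
\bar T=\{(v,\nabla^2(\lambda^Tg)(\bar y)v+z)\mid v\in\bar K,\ \lambda\in\bar\Lambda(v),\ z\in N_{\bar K}(v)\}.
$$

*There is $\kappa>0$ such that the additional requirement $\|\lambda\|\le\kappa\|\bar y^*\|$ does not change this set.*

## 3 Computing iterated tangent cones

Let $K$ be a convex polyhedral cone and $\mathcal Q$ a nonempty convex polytope of symmetric matrices. Put $\mathcal Q(v):=\operatorname{arg\,max}_{Q\in\mathcal Q}v^TQv$ and define the closed cone

$$
\mathcal T(K,\mathcal Q):=\{(v,Qv+z)\mid v\in K,\ Q\in\mathcal Q(v),\ z\in N_K(v)\}.
$$

This class is closed under taking tangent cones, as a special case of the second-order calculus for fully amenable functions.

**Proposition 1.** *Let $(\bar v,\bar v^*)\in\mathcal T(K,\mathcal Q)$ and $S:=\mathcal Q(\bar v)\bar v+N_K(\bar v)$. The tangent cone to $\mathcal T(K,\mathcal Q)$ at $(\bar v,\bar v^*)$ is $\mathcal T(K',\mathcal Q')$, where*

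$$
K':=N_S(\bar v^*)=\Big\{u\in T_K(\bar v)\ \Big|\ \max_{Q\in\mathcal Q(\bar v)}u^TQ\bar v=\langle\bar v^*,u\rangle\Big\},\qquad
\mathcal Q':=\{Q\in\mathcal Q(\bar v)\mid\bar v^*-Q\bar v\in N_K(\bar v)\}.
$$

*Proof.* Let $h(v):=\delta_K(v)+\frac12\max_{Q\in\mathcal Q}v^TQv$, where $\delta_K$ is the indicator function. With $Q_i$ the vertices of $\mathcal Q$, the function $h$ is the composition of $v\mapsto(v,(\frac12v^TQ_iv)_i)$ with the convex piecewise linear function $(v,a)\mapsto\delta_K(v)+\max_ia_i$. The basic constraint qualification holds because the first component of the inner map is the identity. Hence $h$ is fully amenable and $\operatorname{gph}\partial h=\mathcal T(K,\mathcal Q)$.

By [5, Theorem 13.14], $h$ is twice epi-differentiable, with

$$
d^2h(\bar v|\bar v^*)(u)=\delta_{K'}(u)+\max_{Q\in\mathcal Q'}u^TQu .
$$

By [5, Proposition 13.32 and Theorem 13.40], the tangent cone to $\operatorname{gph}\partial h$ at $(\bar v,\bar v^*)$ is the graph of $\partial\big(\frac12d^2h(\bar v|\bar v^*)\big)$. ∎

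**Lemma 1.** *If $(w^*,w)\in\mathcal N^r(\mathcal T(K,\mathcal Q))$, then $\langle w^*,w\rangle+w^TQw\le0$ for some $Q\in\mathcal Q$.*

*Proof.* By Proposition 1, $(w^*,w)$ lies in the polar of some $\mathcal T(K',\mathcal Q')$ with $\mathcal Q'\subseteq\mathcal Q$. This cone contains $\{0\}\times K'^\circ$, so $w\in K'$. It therefore also contains $(w,Qw)$ for $Q\in\mathcal Q'(w)$. ∎

To count the steps, we associate with $(K,\mathcal Q)$ the subspaces

$$
V:=K^+,\qquad U:=\{u\in\mathcal L(K)\mid Qu\in V^\perp\ \ \forall Q\in\mathcal Q^+\}
$$

and the integers

$$
d_1:=\dim V-\dim U,\qquad d_2:=2\dim\mathcal Q^++\dim V-\dim\mathcal L(K).
$$

For $v\in K$ and $u\in U$ we have $\mathcal Q(v+u)=\mathcal Q(v)$ and $N_K(v+u)=N_K(v)=N_K(v)+V^\perp$. Moreover, modulo $V^\perp$ the vector $Qu$ does not depend on $Q\in\mathcal Q$. Consequently

$$
\{(u,Qu+z)\mid u\in U,\ z\in V^\perp\}\subseteq\mathcal L\big(\mathcal T(K,\mathcal Q)\big)\qquad\forall Q\in\mathcal Q. \tag{4}
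$$

Primes will mark the objects associated with $(K',\mathcal Q')$.

**Lemma 2.** *If $(\bar v,\bar v^*)\notin\mathcal L(\mathcal T(K,\mathcal Q))$ in Proposition 1, then $d_1'<d_1$ and $d_2'<d_2$.*

*Proof.* We have $V'\subseteq V$ and $\mathcal L(K')=(S^+)^\perp$. The form $\langle\cdot,u\rangle$ is constant on $S$ for $u=\bar v$ and for $u\in U$. Hence $U+\mathbb R\bar v\subseteq\mathcal L(K')$.

For $Q\in\mathcal Q'$ put $z_Q:=\bar v^*-Q\bar v$. Both points $\bar v^*\pm z_Q$ lie in $S$, so $z_Q\perp V'$. Taking differences gives $\mathcal Q'^+\bar v\perp V'$. Therefore

$$
U+\mathbb R\bar v\subseteq U' .
$$

If both $V'=V$ and $U'=U$, then $\bar v\in U$ and $z_Q\in V^\perp$, and (4) contradicts the hypothesis. So one of these inclusions is strict, and $d_1'<d_1$.

Let $\Delta:=\dim\mathcal Q^+-\dim\mathcal Q'^+\ge0$. We have

$$
S^+\subseteq\mathcal Q^+\bar v+\mathcal L(K)^\perp,\qquad \mathcal Q'^+\bar v\subseteq N_K(\bar v)^+\subseteq\mathcal L(K)^\perp. \tag{5}
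$$

Thus $\dim\mathcal L(K')\ge\dim\mathcal L(K)-\Delta$, and so

$$
d_2'\le d_2-\Delta-(\dim V-\dim V').
$$

If $d_2'=d_2$, then $\Delta=0$, $V'=V$ and $\dim\mathcal L(K')=\dim\mathcal L(K)$. For $\Delta=0$, (5) also gives $\mathcal L(K)\subseteq\mathcal L(K')$, so these spaces agree. Then $V'=V$ and $U'=U$, which was excluded. ∎

**Lemma 3.** *If $d_1\le2$ or $d_2\le1$, then $\mathcal T:=\mathcal T(K,\mathcal Q)$ is polyhedral.*

*Proof.* If $d_2\le1$, then $\mathcal Q$ is a singleton and $\mathcal T$ is a linear image of $\operatorname{gph}N_K$.

Let $d_1\le2$, and let $E$ be a complement of $U$ in $V$. By (4) it suffices to consider the part of $\mathcal T$ over $K\cap E$. A nonzero quadratic form on $E$ vanishes on at most two lines. Apply this to the differences of the vertices of $\mathcal Q$. We obtain a partition of $K\cap E$ into $\{0\}$ and finitely many open rays and open convex sectors, on each of which $\mathcal Q(v)$ and $N_K(v)$ are constant. Since $\mathcal T$ is closed, it is enough to show that its part over each piece has polyhedral closure.

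Over $\{0\}$ the part is $\{0\}\times K^\circ$. Over the ray through $a$, its closure is the convex cone generated by the polytope $\{a\}\times\mathcal Q(a)a$ and by $\{0\}\times N_K(a)$.

For $v$ in a sector $C$, any two matrices in $\mathcal Q(v)$ define the same quadratic form on $E$, hence the same bilinear form on $V$. Their values at $v$ therefore agree modulo $V^\perp$. So the part over $C$ is $\{(v,Qv+z)\mid v\in C,\ z\in N\}$ with a fixed matrix $Q$ and a fixed convex polyhedral cone $N$. ∎

## 4 An optimality condition of bounded order for (MPEC)

**Theorem 3.** *Let $r_0:=\max\{1,\min\{m-2,\,2q-2\}\}$. Under Assumption 1(i), $\mathcal N^r(\bar T)=\mathcal N^{r_0}(\bar T)$ for all $r\ge r_0$. Consequently, every local minimizer satisfying Assumption 1 has order at most $r_0$.*

*Proof.* **Step 1.** For $\mathcal T=\mathcal T(K,\mathcal Q)$ put $e:=\max\{1,\min\{d_1-1,d_2\}\}$. We show that $\mathcal N^r(\mathcal T)\subseteq\mathcal N^e(\mathcal T)$, by induction on $r$ and for all pairs $(K,\mathcal Q)$ at once. The case $r=0$ is clear, and polyhedral cones are covered by (2). Otherwise $e\ge2$ by Lemma 3.

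Let $\nu\in\mathcal N^{r-1}(T_{\mathcal T}(\omega))$. If $\omega\in\mathcal L(\mathcal T)$, then $T_{\mathcal T}(\omega)=\mathcal T$ and the induction hypothesis applies directly. If not, Lemma 2 gives $e'\le e-1$, and the induction hypothesis gives $\nu\in\mathcal N^{e-1}(T_{\mathcal T}(\omega))\subseteq\mathcal N^e(\mathcal T)$.

**Step 2.** Let $\Lambda_0:=\bar\Lambda\cap[0,\kappa\|\bar y^*\|]^q$ and $\mathcal Q:=\{\nabla^2(\lambda^Tg)(\bar y)\mid\lambda\in\Lambda_0\}$. By Theorem 2, $\Lambda_0$ meets $\bar\Lambda(v)$ for every $v\in\bar K$, and $\bar T=\mathcal T(\bar K,\mathcal Q)$. If $\bar y^*=0$, then $\mathcal Q=\{0\}$, so $\bar T$ is polyhedral and (2) applies.

Suppose that $\bar y^*\ne0$. Then $d_1\le\dim\bar K^+\le m-1$. Let $J$ be the set of indices $i$ with $\lambda_i>0$ for some $\lambda\in\bar\Lambda$. The multipliers are supported on $J$ and satisfy a nontrivial linear equation, so $\dim\mathcal Q^+\le|J|-1$. The cone $\bar K$ is defined by equations for $i\in J$ and by at most $q-|J|$ inequalities. Hence

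$$
d_2\le2(|J|-1)+q-|J|\le2q-2 .
$$

Thus $e\le r_0$. The assertion about minimizers now follows from Theorem 1. ∎

## 5 Programs of order $m-2$

### 5.1 From quadratic forms to lower level constraints

Let $K=\{v\in\mathbb R^{m-1}\mid a_j^Tv\le0\ \forall j\}$ have nonempty interior, where the finitely many $a_j$ are nonzero. Let $\psi_i$ be finitely many quadratic forms and $\mathcal Q$ the convex hull of their Hessians. We call $\psi_i$ *active* at $v$ if $\psi_i(v)=\max_l\psi_l(v)$. The fibre of $\mathcal T(K,\mathcal Q)$ over $v\in K$ is then the convex hull of the active gradients plus $N_K(v)$.

Choose a symmetric matrix $H$ such that all functions $\psi_i(v)+\frac12v^THv$ are convex, and set

$$
\Gamma:=\{y=(v,\tau)\in\mathbb R^m\mid \psi_i(v)+\tfrac12v^THv-\tau\le0\ \ \forall i,\quad a_j^Tv\le0\ \ \forall j\}. \tag{6}
$$

Slater's condition holds. Take $\bar y=0$ and $\bar y^*=(0,-1)$. Then $\bar K=K\times\{0\}$. The multipliers of the quadratic constraints range over the unit simplex. Those of the linear constraints vanish, because $K$ has an interior point. By Theorem 2,

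$$
\bar T=\{((v,0),(v^*+Hv,\tau^*))\mid(v,v^*)\in\mathcal T(K,\mathcal Q),\ \tau^*\in\mathbb R\}.
$$

Tangent cones commute with injective linear maps. Therefore

$$
\big((w_v^*,w_\tau^*),(w_v,w_\tau)\big)\in\mathcal N^r(\bar T)
\iff w_\tau=0\ \text{ and }\ (w_v^*+Hw_v,\,w_v)\in\mathcal N^r\big(\mathcal T(K,\mathcal Q)\big). \tag{7}
$$

### 5.2 A chain of quadratic forms

Fix $k\ge0$. Write $v=(s,t_1,\dots,t_{k+1})$ and $\rho:=t_{k+1}$, and let $e_0,\dots,e_{k+1}$ be the corresponding unit vectors. Consider the forms

$$
\psi_\pm(v):=\pm s\rho,\qquad \psi_j(v):=t_{j+1}^2-st_j-2s^2\quad(j=1,\dots,k)
$$

on the cone

$$
K_k:=\{v\mid s\ge0,\quad t_j+s\ge0,\quad t_j+6s\ge8|t_{j+1}|\quad(j=1,\dots,k)\}.
$$

The closed ball of radius $1/20$ about $e_0$ lies in the interior of $K_k$. Let $\mathcal T_k$ be the associated cone $\mathcal T(K_k,\mathcal Q)$.

**Proposition 2.** *Let $|\varepsilon|<1/20$ and $\xi\in\mathbb R$. Then*

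$$
\nu:=(-e_0+\xi e_{k+1},\ e_0+\varepsilon e_{k+1})\notin\mathcal N^k(\mathcal T_k).
$$

The proof shows that, for $k\ge1$, $\nu$ can be normal to $\mathcal T_k$ only along one ray. Taking the tangent cone there removes just one link of the chain.

*Proof.* **Step 1: $\nu\notin\mathcal T_k^\circ$.** Let

$$
C_\pm:=\{v\in K_k\mid\pm\rho\ge0,\quad t_{j+1}^2\le s(t_j+2s\pm\rho)\quad(j=1,\dots,k)\}.
$$

Both factors in each product are nonnegative, so these are second-order cone constraints and $C_\pm$ are convex cones. The form $\psi_\pm$ is active on $C_\pm$. Hence $\mathcal T_k$ contains the convex cones $\widetilde C_\pm:=\{(v,\nabla\psi_\pm(v))\mid v\in C_\pm\}$, on which

$$
\langle\nu,(v,\nabla\psi_\pm(v))\rangle=-(1\mp\varepsilon)s+(1\pm\xi)|\rho| . \tag{8}
$$

Each $C_\pm$ contains points with $|\rho|=1$ and arbitrarily small $s>0$: choose $t_k,\dots,t_1$ successively large enough. It follows that

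$$
\nu\in\widetilde C_\pm^{\,\circ}\quad\Longrightarrow\quad1\pm\xi\le0. \tag{9}
$$

The last inequality cannot hold for both signs.

**Step 2: regular normals near $\nu$.** We claim that if $(w^*,w)\in\widehat N_{\mathcal T_k}(v,v^*)$ is sufficiently close to $\nu$, then

$$
v\in C_+\cup C_-,\qquad v^*=\theta(\rho e_0+se_{k+1})\quad\text{with }|\theta|\le1,\ \ \theta s\rho=s|\rho|. \tag{10}
$$

The required closeness will not depend on $(v,v^*)$. Assume that $\|w-e_0\|\le1/20$.

The fibre over $v$ is convex, so $v^*$ maximizes $\langle w,\cdot\rangle$ on it. Since $w\in\operatorname{int}K_k$, we have $\langle w,z\rangle<0$ for $0\neq z\in N_{K_k}(v)$. Thus $v^*$ is a convex combination of those active gradients whose inner product with $w$ is largest.

Suppose that $\psi_j$ is active, with $1\le j\le k$. Then $\psi_j(v)\ge0$, so $t_{j+1}^2\ge s(t_j+2s)\ge s^2$ and $t_j\ge8|t_{j+1}|-6s\ge2|t_{j+1}|$. The remaining inequalities defining $K_k$ give, by induction on the index,

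$$
\max\{s,|t_{j+1}|,\dots,|t_{k+1}|\}\le t_j/2,\qquad t_i\ge5t_j\quad(i<j). \tag{11}
$$

If $t_j=0$, then $\psi_\pm$ are both active and $\nabla\psi_j(v)=\nabla\psi_\pm(v)=0$. Such an index can be disregarded.

If $t_j>0$, the gradient $\nabla\psi_j(v)=-(t_j+4s)e_0-se_j+2t_{j+1}e_{j+1}$ has norm at most $4t_j$, while $\|\nabla\psi_\pm(v)\|\le t_j/\sqrt2$. Therefore

$$
-\tfrac{16}5t_j\le\langle w,\nabla\psi_j(v)\rangle\le-\tfrac45t_j<\langle w,\nabla\psi_\pm(v)\rangle . \tag{12}
$$

If $\psi_+$ or $\psi_-$ is active, (12) proves (10).

Suppose that neither is active, and let $j$ be the largest active index. Then $t_j>0$. By (11) and (12), every active $i<j$ has $\langle w,\nabla\psi_i(v)\rangle\le-4t_j$. Hence $v^*=\nabla\psi_j(v)$.

Put $d:=e_0-6e_j$. A small step from $v$ in the direction $d$ stays in $K_k$. Indeed, $s$ increases, $|t_j|$ decreases, $t_j+6s$ is unchanged, and $t_j+s>0$. For active $i<j$,

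$$
\langle\nabla\psi_i(v),d\rangle\le-t_i<-t_j+2s=\langle\nabla\psi_j(v),d\rangle ,
$$

so $\psi_j$ remains active. Consequently $(d,\nabla\psi_j(d))=(e_0-6e_j,\ 2e_0-e_j)$ is tangent to $\mathcal T_k$ at $(v,v^*)$. Its inner product with $\nu$ is $1$. This is impossible when the regular normal $(w^*,w)$ is close to $\nu$, and (10) follows.

**Step 3: if $k\ge1$ and $\nu\in N_{\mathcal T_k}(\omega)$, then $\omega\in\mathbb R_+(e_1,0)$.** Take $\omega^l\to\omega=(v,v^*)$ and $\nu^l\to\nu$ with $\nu^l\in\widehat N_{\mathcal T_k}(\omega^l)$. Property (10) holds for $\omega^l$ when $l$ is large, and so it holds for $\omega$. Also $\langle\nu,\omega\rangle=0$ by (1).

Suppose that $s>0$. If $\rho=0$, then $\langle\nu,\omega\rangle=-(1-\varepsilon\theta)s<0$, a contradiction. If $\pm\rho>0$, then (10) puts $\omega^l$ in the convex cone $\widetilde C_\pm$ for large $l$. Hence $\nu^l\in\widetilde C_\pm^{\,\circ}$, and the same holds for $\nu$. Now (8) and (9) again give $\langle\nu,\omega\rangle<0$.

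So $s=0$. Since $v\in C_+\cup C_-$, we get $t_2=\dots=t_{k+1}=0$ and $t_1\ge0$. Then $v^*=0$ by (10).

**Step 4: induction on $k$.** The case $k=0$ is Step 1. Let $k\ge1$, and suppose that $\nu\in\mathcal N^r(\mathcal T_k)$ with $r$ minimal. Then $r\ge1$, and $\nu\in\mathcal N^{r-1}(T_{\mathcal T_k}(\omega))$ for some $\omega\ne0$. By (1) and Step 3 we may take $\omega=(e_1,0)$.

We apply Proposition 1 at this point. All forms are active at $e_1$. We have $\nabla\psi_1(e_1)=-e_0$, and the other gradients vanish. No positive multiple of $e_0$ lies in $N_{K_k}(e_1)$. Hence $\mathcal Q'$ is generated by the Hessians of $\psi_\pm,\psi_2,\dots,\psi_k$. Further, $K'=T_{K_k}(e_1)$, which is obtained from $K_k$ by deleting the inequalities with $j=1$.

Thus $T_{\mathcal T_k}(\omega)$ is the product of $\mathbb R\times\{0\}$, in the coordinates $(t_1,t_1^*)$, with a copy of $\mathcal T_{k-1}$ in the other coordinates. Deleting these two coordinates from $\nu$ gives a vector of the same form, which lies in $\mathcal N^{r-1}(\mathcal T_{k-1})$. By the induction hypothesis, $r-1\ge k$. ∎

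### 5.3 The lower bound

**Theorem 4.** *For every $m\ge3$ there is an instance of (MPEC) with $n=m-2$, $q=4m-9$ and no constraints $G$, having the following properties.*

(a) *$F$ is linear, the $g_i$ are convex polynomials of degree at most two, and Slater's condition holds.*

(b) *The equilibrium constraint says that $y$ is the Euclidean projection of $(x,0,-1)$ onto $\Gamma$.*

(c) *The origin is a local minimizer and $P(\cdot)-D$ is metrically regular around it, so Assumption 1 holds.*

(d) *The order of the origin is $m-2$.*

*Proof.* Let $k:=m-3$. The Hessians of the forms in Section 5.2 have norm at most $2+\sqrt5<5$. Define $\Gamma$ by (6) with

$$
H:=5I+2400\,e_{k+1}e_{k+1}^T .
$$

There are $k+2$ quadratic and $3k+1$ linear constraints. For $x=(x_0,\dots,x_k)$ and $y=(v,\tau)$ put

$$
\phi(x,y):=y-(x,0,-1),\qquad F(x,y):=7s-x_0 .
$$

Then (a) and (b) hold. The origin is feasible, because $\tau\ge0$ on $\Gamma$.

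The inclusion $(a,b)\in P(x,y)-D$ is equivalent to

$$
y=a+\operatorname{proj}_\Gamma\big((x,0,-1)-a-b\big).
$$

The right side is Lipschitz in $(a,b)$, uniformly in $x$. This proves metric regularity.

Let $(x,y)$ be feasible. Both $\Gamma$ and $(x,0,-1)$ are invariant under $\rho\mapsto-\rho$, so uniqueness of the projection gives $\rho=0$. The KKT conditions of the projection give $\lambda\ge0$ and $z\in N_{K_k}(v)$ with

$$
\sum_i\lambda_i=1+\tau,\qquad x_0-s=\sum_i\lambda_i\Big(\frac{\partial\psi_i}{\partial s}(v)+5s\Big)+\langle z,e_0\rangle .
$$

Here $\partial\psi_\pm/\partial s=0$, $\partial\psi_j/\partial s=-(t_j+4s)\le0$ and $\langle z,e_0\rangle\le0$. Hence $F(x,y)\ge(1-5\tau)s$, which is nonnegative for $\tau\le1/5$. This proves (c).

Suppose that (3) holds with $(w^*,w)\in\mathcal N^r(\bar T)$. The first equation gives $w_v=e_0+\varepsilon e_{k+1}$ for some $\varepsilon\in\mathbb R$. The second gives $w_v^*=w_v-7e_0$. By (7),

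$$
(-e_0+2406\,\varepsilon e_{k+1},\ e_0+\varepsilon e_{k+1})\in\mathcal N^r(\mathcal T_k).
$$

Lemma 1 yields $-1+2406\varepsilon^2\le5(1+\varepsilon^2)$, that is, $\varepsilon^2\le6/2401<1/400$. Proposition 2 now gives $r\ge k+1=m-2$. The order is at most $m-2$ by Theorem 3. ∎

Adding $\|x\|^2+\|y\|^2$ to $F$ does not change (3). So order $m-2$ also occurs at strict local minimizers with quadratic growth.

## 6 Order two under 2-nondegeneracy

For $k\ge1$ the preceding example violates 2-nondegeneracy in the direction $e_1$. A different construction is needed to show that the bound two in Theorem 1 is attained.

### 6.1 The lower level data

Write $v=(u,s)$ with $u=(\alpha,\beta,\gamma,\delta)$, and put $t:=\alpha+\beta$. We use the three forms $\chi$, $-\chi$ and $\psi$, where

$$
\chi(v):=(\alpha-s)\gamma+(\beta-s)\delta+s^2,\qquad \psi(v):=\gamma^2+\delta^2-\alpha\beta+2s^2 .
$$

Their gradients are

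$$
\nabla\chi=(\gamma,\ \delta,\ \alpha-s,\ \beta-s,\ 2s-\gamma-\delta),\qquad \nabla\psi=(-\beta,\ -\alpha,\ 2\gamma,\ 2\delta,\ 4s).
$$

On the hyperplane $t=0$, both forms

$$
\psi\mp\chi=\big[\alpha^2\mp\alpha(\gamma-\delta)+\tfrac12(\gamma-\delta)^2\big]+\big[\tfrac12(\gamma+\delta)^2\pm s(\gamma+\delta)+(2\mp1)s^2\big]
$$

are positive definite. By compactness there is $R>1$ such that

$$
v\neq0,\quad\psi(v)\le|\chi(v)|\quad\Longrightarrow\quad\|v\|_\infty<R|t| . \tag{13}
$$

Let $K:=\{v\mid s\ge0,\ \|v\|_\infty\le Rt\}$, and let $\mathcal T$ be the cone associated with $K$ and the three forms. The vector $b:=(1,1,0,0,1)$ lies in $\operatorname{int}K$.

**Lemma 4.** *If $v\in K$ and $s<t/2$, then $\nabla_u\chi(v)$ and $\nabla_u\psi(v)$ are linearly independent. The constraints (6) built from these data are 2-nondegenerate in every nonzero direction of $\bar K$.*

*Proof.* Let $0\ne v\in K$, so that $t>0$. If $\nabla_u\chi=0$, then $s=t/2$. If $\nabla_u\psi=\eta\nabla_u\chi$, add the first two coordinates and then the last two. This gives

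$$
-t=\eta(\gamma+\delta),\qquad2(\gamma+\delta)=\eta(t-2s),\qquad\text{hence}\quad\eta^2(2s-t)=2t. \tag{14}
$$

So $s>t/2$, and the first assertion follows.

For 2-nondegeneracy we must show that no nontrivial combination of active gradients, with coefficients summing to zero, lies in $N_K(v)^+$. We may assume that at least two forms are active. Then $\psi\le|\chi|$, and by (13) the only constraint of $K$ that can be active is $s\ge0$. For $s<t/2$ the first assertion therefore suffices.

For $s\ge t/2$ we have $N_K(v)=\{0\}$ and $\psi\ge2s^2-t^2/4>0$. The active forms are then $\psi$ and $\eta\chi$ for one sign $\eta=\pm1$. If $\nabla\psi=\eta\nabla\chi$, then (14) gives $s=3t/2$, and the fifth coordinate gives $4s=2\eta s+t$. These equations are incompatible with $t>0$. ∎

### 6.2 The upper level data

Write $v^*=(\alpha^*,\beta^*,\gamma^*,\delta^*,s^*)$ and define linear forms in $(v,v^*)$ by

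$$
A:=\alpha-\gamma^*,\qquad B:=\beta+\delta^*,\qquad E:=\gamma+\alpha^*+\delta-\beta^*,
$$

$$
f_+:=2B-A+2E,\qquad f_-:=2A-B-2E,\qquad Z:=5s-\langle b,v^*\rangle .
$$

At a point of $\mathcal T$ we have $v^*=\theta\nabla\chi+\mu\nabla\psi+z$ with $z\in N_K(v)$. Here $\mu\ge0$ is the weight of $\psi$, and $\theta$ is the difference of the weights of $\chi$ and $-\chi$, so $|\theta|+\mu\le1$. Since $\langle b,\nabla\chi\rangle=2s$ and $\langle b,\nabla\psi\rangle=4s-t$,

$$
Z=(5-2\theta-4\mu)s+\mu t-\langle b,z\rangle\ \ge\ s+\mu t+c_0\|z\| \tag{15}
$$

for a constant $c_0>0$. By (13) and (15), the cone $\mathcal T_*:=\mathcal T\cap\{Z=0\}$ consists of the points $(v,\theta\nabla\chi(v))$ with

$$
s=0,\qquad t\ge0,\qquad\psi\le|\chi|,\qquad|\theta|\le1,\qquad\theta\chi=|\chi| .
$$

On $\mathcal T_*$ we have

$$
A=(1-\theta)\alpha,\qquad B=(1+\theta)\beta,\qquad E=(1+\theta)\gamma+(1-\theta)\delta .
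$$

**Lemma 5.** *We have $\max\{f_+,f_-\}\ge0$ on $\mathcal T_*$. No convex combination $f=c_+f_++c_-f_-$ satisfies $-f\in\mathcal N^1(\mathcal T_*)$.*

*Proof.* Throughout, $s=0$. The substitution $(\alpha,\beta,\gamma,\delta,\theta)\mapsto(\beta,\alpha,-\delta,-\gamma,-\theta)$ induces a linear symmetry of $\mathcal T_*$. It changes the sign of $\chi$ and exchanges $f_+$ and $f_-$.

The form $\psi-\chi$ is positive definite on $t=0$ and negative at $u=(1,1,0,0)$. Hence $C:=\{u\mid\psi\le\chi,\ t\ge0\}$ is linearly isomorphic to a second-order cone. At its boundary point $\bar u:=(1,0,0,0)$ the tangent cone is $\{\beta+\gamma\ge0\}$.

If $\chi>0$, then $\theta=1$ and $u\in C$, so $f_+=4(\beta+\gamma)\ge0$. The case $\chi<0$ is symmetric. If $\chi=0$, then $\gamma^2+\delta^2\le\alpha\beta$, so $\alpha,\beta\ge0$ and $f_++f_-=A+B\ge0$. This proves the first assertion.

Now suppose that $-f\in\widehat N_{\mathcal T_*}(\omega)$, where $\omega$ corresponds to $(u,\theta)$. Then $f(\omega)=0$, and $f\ge0$ on $T_{\mathcal T_*}(\omega)$. For $\theta=1$, $f$ reduces to the nonzero linear form

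$$
\ell(u):=2(2c_+-c_-)\beta+4(c_+-c_-)\gamma .
$$

Up to symmetry and scaling there are four cases.

**Case I: $\chi(u)>0$.** Then $\ell\ge0$ on $T_C(u)\supseteq C$, and $\ell(u)=\ell(\bar u)=0$. A nonzero linear form that is nonnegative on a second-order cone vanishes on at most one of its rays. So $u\in\mathbb R_+\bar u$, contradicting $\chi(u)>0$.

**Case II: $\chi(u)=0$ and $\alpha,\beta>0$.** Then $(\gamma,\delta)=\zeta(\beta,-\alpha)$ with $\zeta^2\le\alpha\beta/(\alpha^2+\beta^2)\le\frac12$, and $E=\zeta(B-A)$. Thus

$$
f=(1+\theta)\beta L_++(1-\theta)\alpha L_-,\qquad L_\pm:=2(1+\zeta)(c_\pm-c_\mp)+c_\mp .
$$

If $|\theta|<1$, then both $f$ and its derivative in $\theta$ vanish. This gives $L_+=L_-=0$, whereas $L_++L_-=1$.

By symmetry it remains to treat $\theta=1$. Then $L_+=0$, which forces $c_+<c_-$. Let $d:=(N,0,1,0)$, with $N=0$ if $\gamma<0$ and $N$ large otherwise. Along $d$, the derivative of $\chi$ is $N\gamma+\alpha>0$ and that of $\psi$ is $2\gamma-N\beta<0$. So a small step along $d$ with $\theta=1$ stays in $\mathcal T_*$. But $\ell(d)=4(c_+-c_-)<0$.

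**Case III: $u=\bar u$.** Here $f=(1-\theta)(2c_--c_+)$.

If $\theta<1$, then $c_+=2c_->0$. For small $\varepsilon\ge0$ the curve $u(\varepsilon):=(1,2\varepsilon^2,2\varepsilon^3,-\varepsilon)$ satisfies $\psi\le0=\chi$. With $\theta$ fixed, the derivative of $f$ along it at $\varepsilon=0$ is $-2(c_+-c_-)(1-\theta)<0$, a contradiction.

If $\theta=1$, decreasing $\theta$ shows that $2c_-\ge c_+$, so $c_->0$. The direction $d:=(0,-1,1,0)$ is tangent to $C$ at $\bar u$, and the derivative of $\chi$ along it is $1$. It therefore gives a tangent to $\mathcal T_*$ with $\theta=1$. But $\ell(d)=-2c_-<0$.

**Case IV: $u=0$.** Then $f\ge0$ on $\mathcal T_*$. Since $f$ vanishes at the point given by $\bar u$ and $\theta=1$, the vector $-f$ is a regular normal there as well. Case III excludes this. ∎

Next we use $Z$ as an exact penalty to pass from $\mathcal T_*$ to $\mathcal T$.

**Lemma 6.** *For sufficiently large $W$, the forms $\Phi_\pm:=f_\pm+WZ$ satisfy $\max\{\Phi_+,\Phi_-\}\ge0$ on $\mathcal T$, and no convex combination $\Phi$ of them satisfies $-\Phi\in\mathcal N^1(\mathcal T)$.*

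*Proof.* **Step 1.** We show that there are $c,\varepsilon>0$ such that every $\omega\in\mathcal T$ with $0<Z(\omega)\le\varepsilon\|\omega\|$ admits a direction

$$
0\ne d\in T_{\mathcal T}(\omega)\quad\text{with}\quad Z(d)\le-c\|d\| . \tag{16}
$$

Represent $\omega$ as in (15). If $z\ne0$, take $d=(0,-z)$. If $z=0$, then $\|\omega\|$ is at most a constant times $t$, and we scale to $t=1$. For small $\varepsilon$, (15) gives $s\le1/12$ and $\mu<1$. In particular, $\eta\chi$ is active for some sign $\eta$.

If $\mu>0$, take $d=(0,\eta\nabla\chi(v)-\nabla\psi(v))$. Its norm is uniformly bounded, and $Z(d)\le6s-1\le-\frac12$.

If $\mu=0$, then $s>0$, and $v\in\operatorname{int}K$ by (13). Lemma 4 and the implicit function theorem give a curve through $v$ on which $\chi$ and $\psi$ are constant and $s$ has derivative $-1$. Its velocity $\dot v$ at $v$ is uniformly bounded, because $\{v\in K\mid t=1,\ s\le1/12\}$ is compact. Keeping $\theta$ fixed gives the tangent $d=(\dot v,\theta\nabla\chi(\dot v))$, with $Z(d)=-5+2\theta\le-3$. This proves (16).

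**Step 2.** Let $L:=\max\|f_\pm\|$ and $W>\max\{L/\varepsilon,\,2L/c\}$. Suppose that the minimum of $\max\{\Phi_+,\Phi_-\}$ over the unit vectors of $\mathcal T$ is $-a<0$, attained at $\omega$. Since $Z\ge0$, we have $a\le L$ and $Z(\omega)\le L/W<\varepsilon$. By Lemma 5, $Z(\omega)>0$.

The finite convex function $\max\{\Phi_+,\Phi_-\}+a\|\cdot\|$ is nonnegative on $\mathcal T$ and vanishes at $\omega$. Its derivative in the direction (16) is at most $(2L-Wc)\|d\|<0$, a contradiction.

**Step 3.** Let $-\Phi\in\widehat N_{\mathcal T}(\omega)$, where $\Phi=f+WZ$ and $f$ is a convex combination of $f_\pm$. Then $\Phi(\omega)=0$, so $Z(\omega)\le\varepsilon\|\omega\|$. If $Z(\omega)>0$, then (16) gives a tangent $d$ with $\Phi(d)<0$, which is impossible. Thus $\omega\in\mathcal T_*$. Since $Z$ vanishes on $\mathcal T_*$, we get $-f\in\widehat N_{\mathcal T_*}(\omega)$, contradicting Lemma 5. ∎

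### 6.3 The lower bound

**Theorem 5.** *There is an instance of (MPEC) with $m=6$, affine $F,\phi,G$, and convex $g_i$ of degree at most two satisfying Slater's condition, such that:*

(a) *the origin is a global minimizer satisfying Assumption 1;*

(b) *$g$ is 2-nondegenerate in every nonzero direction of $\bar K$;*

(c) *the order of the origin is two.*

*Proof.* Define $\Gamma$ by (6) from the data of Section 6.1, with $H$ a large multiple of the identity. For $x=(x',x_0)\in\mathbb R^5\times\mathbb R$ and $y=(v,\tau)$ put

$$
F:=x_0,\qquad\phi:=(-x',1),\qquad G_\pm:=\Phi_\pm(v,x'-Hv)-x_0 .
$$

The origin is feasible, and Lemma 4 gives (b). By the lower level KKT conditions, every feasible point has $(v,x'-Hv)\in\mathcal T$. Lemma 6 then gives $x_0\ge0$, so the origin is a global minimizer.

For metric regularity we use the Mordukhovich criterion [5, Example 9.44]. Let $(w^*,w,\sigma)\in N_D(P(0))$ satisfy $\nabla P(0)^T(w^*,w,\sigma)=0$. We must show that this vector is zero. The $x_0$-component gives $\sigma_++\sigma_-=0$, so $\sigma=0$. The other components give $w_v=0$ and $w^*=0$. Finally, $(0,\pm y^*)$ is tangent to $\operatorname{gph}N_\Gamma$ at each of its points $(y,y^*)$. Passing to the limit gives $\langle w,\bar y^*\rangle=0$, that is, $w_\tau=0$. This proves (a).

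Suppose that (3) holds with $(w^*,w)\in\mathcal N^1(\bar T)$. Then $\sigma\ge0$ and $\sigma_++\sigma_-=1$. Write $\sigma_+\Phi_++\sigma_-\Phi_-$ as $\langle a,v\rangle+\langle a^*,v^*\rangle$. The remaining equations of (3) give $w_v=-a^*$ and $w_v^*=-a+Ha^*$. By (7), $-(a,a^*)\in\mathcal N^1(\mathcal T)$, contradicting Lemma 6. So the order is at least two, and Theorem 1 gives equality. ∎

We end by relating these results to [2] and [4]. The procedure in [2, Theorem 3] selects $k$ critical directions and then one unrestricted direction, so it produces a multiplier in $\mathcal N^{k+1}$. Each critical direction is taken at a nonpolyhedral cone, and its image lies outside the lineality space of that cone. For problems without constraints $G$, Lemmas 2 and 3 therefore give $k\le\max\{0,m-3\}$. In the programs of Theorem 4, every run of the procedure uses exactly $m-3$ critical directions.

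Theorem 5 shows that the regular normals to tangents of tangents in [4, Lemma 4] cannot be replaced by regular normals to $\bar T$. Theorem 4 shows that, for every $m\ge5$, the conclusion of that lemma can fail without 2-nondegeneracy. These statements concern the normal cone conditions. We make no claim that the explicit systems of [4, Theorems 5 and 6], which are derived from them under 2-nondegeneracy, become unsolvable without it.

Finally, the programs of Theorem 4 have order $(q+1)/4$. The linear dependence on $q$ in Theorem 3 is therefore unavoidable, but we have not determined the best constant.

## References

[1] L. Adam, R. Henrion and J. Outrata, On M-stationarity conditions in MPECs and the associated qualification conditions, *Math. Program.* 168 (2018), 229–259.

[2] H. Gfrerer, Linearized M-stationarity conditions for general optimization problems, arXiv:1807.08480.

[3] H. Gfrerer and J. J. Ye, New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, *SIAM J. Optim.* 27 (2017), 842–865.

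[4] H. Gfrerer and J. J. Ye, New sharp necessary optimality conditions for mathematical programs with equilibrium constraints, arXiv:1906.09558.

[5] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[6] V. Roshchina and L. Tunçel, Facially dual complete (nice) cones and lexicographic tangents, arXiv:1704.06368.

[7] J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000), 1228–1248.
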